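# One Sketch per Stage: Optimal Sketch Sizes for Two-Stage Least Squares Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sketched two-stage least squares (2SLS) uses the same random projection for both stages. This paper asks what that costs. Let $q$ be the number of instruments and $\rho^2$ the first-stage $R^2$. For one regressor and a fixed accuracy, there are three findings. First, 2SLS on a single CountSketch succeeds with order $q^2+q/\rho^2$ rows, whereas the existing guarantee requires $q^2/\rho^4$. In the worst case, no estimator does better with any data-oblivious sketch that has one nonzero entry per column, so the many-instrument error of a CountSketch cannot be corrected afterwards. Second, giving each stage its own CountSketch lowers the requirement to $q^2+\sqrt q/\rho^2$. Third, the optimum over all linear sketches, including those that also compress the instruments, corresponds to $q+\sqrt q/\rho^2$ rows. The results are non-asymptotic, and we also determine the dependence on the accuracy and on the number of regressors.

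Keywords: sketching, two-stage least squares, CountSketch, many weak instruments, minimax lower bounds

## 1 Introduction

A linear sketch replaces $n$ observations by $m$ random linear combinations of them. It can be updated by streaming, and different parties can sketch different variables separately. For ordinary least squares (OLS), the best way to use a sketch is well understood. Running OLS on it (Sarlós, 2006) is optimal up to constants; see Clarkson and Woodruff (2009), Pilanci and Wainwright (2016), Sridhar et al. (2020) and Epperly and Webber (2026) for lower bounds in several models. The CountSketch of Clarkson and Woodruff (2017) has one nonzero entry per column, and it pays for its speed only through an additive term that is quadratic in the number of regressors.

Much less is known when the regressors are endogenous. Lee and Ng (2020, 2022) introduced sketched 2SLS and proved asymptotic normality for a fixed number $q$ of instruments. They also gave a worst-case bound for CountSketch. That bound requires at least order $q^2/\rho^4$ rows, where $\rho$ is the smallest canonical correlation between regressors and instruments. We know of no sharper guarantee and of no lower bound for this problem.

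Sketching makes instruments weaker, because the concentration parameter falls from about $n\rho^2$ to about $m\rho^2$. The literature on many instruments (Nagar, 1959; Bekker, 1994; Chao and Swanson, 2005; Mikusheva and Sun, 2022) then suggests that 2SLS needs $m\rho^2\gg q$, while a bias-corrected estimator needs only $m\rho^2\gg\sqrt q$. Since a CountSketch behaves asymptotically like a homoskedastic sample, one might expect limited-information maximum likelihood (LIML) or a jackknife estimator to reach the lower threshold.

We show that, uniformly over data sets, no function of a single CountSketch reaches it, while two CountSketches do. Table 1 summarizes the results for accuracy $\varepsilon$, which is defined in Section 2. We also show that ordinary 2SLS cannot reach the lower threshold with any data-oblivious sketching matrix. Thus both the sketch and the estimator have to change.

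Table 1: Number of rows, up to constants, with one regressor

| Method | Rows | Status |
|---|---|---|
| One nonzero per column, best estimator | $q^2+\dfrac{q}{\varepsilon\rho^2}+\dfrac1{\varepsilon^2\rho^2}$ | necessary and sufficient |
| One CountSketch per stage | $q^2+\dfrac{\sqrt q}{\varepsilon\rho^2}+\dfrac1{\varepsilon^2\rho^2}$ | sufficient |
| Best linear sketch, best estimator | $q+\dfrac{\sqrt q}{\varepsilon\rho^2}+\dfrac1{\varepsilon^2\rho^2}$ | necessary and sufficient |

Notes. The data range over the class $\mathcal D(\rho,\rho)$ of Section 2. In the last line, $q$ scalar measurements count as one row.

Section 2 defines the estimators and the accuracy criterion. Section 3 gives a deterministic error bound, which Section 4 applies to CountSketch and to Gaussian sketches. Section 5 contains the lower bounds. Section 6 relates the sketch size to the first-stage $F$ statistic, and Section 7 lists what remains open. All proofs are in Appendix A.

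### 1.1 Notation

The Euclidean, spectral and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_F$. For a matrix $A$, $U_A$ is an orthonormal basis of its column space, $P_A=U_AU_A^T$, and $A^+$ is its pseudoinverse. The $i$-th coordinate vector is $\iota_i$, and $[n]=\{1,\dots,n\}$. A standard Gaussian matrix has i.i.d. $N(0,1)$ entries. The letters $c$ and $C$ denote positive universal constants that may change from line to line, and $a\lesssim b$ means $a\le Cb$.

## 2 Two-Stage Least Squares Estimators

The data $y\in\mathbb R^n$, $X\in\mathbb R^{n\times p}$ and $Z\in\mathbb R^{n\times q}$ are fixed, with $Z^TZ$ and $X^TP_ZX$ nonsingular. Exogenous controls may appear in both $X$ and $Z$. The target and its residual are
$$\hat\beta=(X^TP_ZX)^{-1}X^TP_Zy,\qquad \hat e=y-X\hat\beta .$$
For $\rho,\eta\in(0,1]$, let $\mathcal D(\rho,\eta)$ be the class of data sets with
$$\hat\rho:=\sigma_{\min}(U_Z^TU_X)\ge\rho,\qquad \|P_Z\hat e\|\le\eta\|\hat e\| .$$
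The first condition is instrument relevance. The second says that the Sargan statistic is at most $n\eta^2$. With valid instruments that statistic is of order $q$, while $n\hat\rho^2$ is about $q$ times the first-stage $F$ statistic. Hence $\eta=\rho$ covers the usual situation, and $\eta=1$ imposes no restriction.

A *procedure* consists of a random linear map $L$, drawn without reference to the data, and an estimator $\tilde\beta$ that is a measurable function of $L$ and $L(y,X,Z)$. It is *$\varepsilon$-accurate* if, for every data set in $\mathcal D(\rho,\eta)$, with probability at least $0.9$,
$$\|X(\tilde\beta-\hat\beta)\|\le\varepsilon\|\hat e\|. \tag{1}$$
Full-sample OLS always satisfies (1) with $\varepsilon=1$. Thus $\varepsilon$ measures the error relative to the largest possible gap between OLS and 2SLS.

Given $m\times n$ matrices $\Pi_1$ and $\Pi_2$, write $(\tilde y_s,\tilde X_s,\tilde Z_s)=\Pi_s(y,X,Z)$ and define
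$$\tilde\pi=(\tilde Z_1^T\tilde Z_1)^{-1}\tilde Z_1^T\tilde X_1,\qquad \tilde\beta=(\tilde\pi^T\tilde Z_2^T\tilde X_2)^{-1}\tilde\pi^T\tilde Z_2^T\tilde y_2 . \tag{2}$$
A singular matrix in (2) counts as a failure. With $\Pi_1=\Pi_2$, this is the estimator of Lee and Ng (2020). With independent matrices, it is the split-sample idea of Angrist and Krueger (1995), with two sketches of the same observations in place of two halves of the sample. Lee and Ng (2020, Section 9) mention independent sketches of two different samples, and Schur et al. (2026) use sample splitting for unpaired data with many instruments.

The results are stated in terms of
$$m_0=\frac{p(\rho^2+\eta^2)}{\varepsilon^2\rho^4},\qquad m_*=q+\frac{\sqrt{pq}}{\varepsilon\rho^2}+m_0,\qquad m_\dagger=q^2+\frac{q\sqrt p}{\varepsilon\rho^2}+m_0 .$$
When $\eta=1$, the middle terms are dominated by the other two. The effect of many instruments on these sizes therefore becomes visible only when the instruments are close to valid.

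## 3 Algorithmic Properties of the Sketched Estimators

Let $\Gamma=U_Z^TU_X$, $H=\Gamma(\Gamma^T\Gamma)^{-1/2}$, $g=U_Z^T\hat e$ and $E_s=\Pi_s^T\Pi_s-I_n$. The errors made in the two stages are
$$N=(\Pi_1U_Z)^+\Pi_1U_X-\Gamma,\qquad D=U_Z^TE_2U_X,\qquad d=U_Z^TE_2\hat e .$$

**Assumption 1.** The matrix $\Pi_1Z$ has rank $q$, and
$$\frac{\|H^TN\|_2+\|H^TD\|_2}{\rho}+\frac{\|N^TD\|_2}{\rho^2}\le\frac12 . \tag{3}$$

**Theorem 1.** *If the data lie in $\mathcal D(\rho,\eta)$ and Assumption 1 holds, then (2) is well defined and*
$$\|X(\tilde\beta-\hat\beta)\|\le\frac{2\|H^Td\|}{\rho}+\frac{2\|N^Tg\|}{\rho^2}+\frac{2\|N^Td\|}{\rho^2}.$$

The first term is the error that would remain if the first stage were known. The second arises from overidentification. The third is the many-instrument term. Each of its coordinates is an inner product of two noise vectors in $\mathbb R^q$, and independence of the two sketches reduces it by a factor of $\sqrt q$. Unlike Theorem 1 of Lee and Ng (2020), the bound does not need the column space of $Z$ to be embedded with distortion of order $\rho^2$.

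## 4 CountSketch

A CountSketch has independent columns, each with a single entry $\pm1$ whose sign and position are uniform and independent. A Gaussian sketch has i.i.d. $N(0,1/m)$ entries.

**Theorem 2.** *Let the data lie in $\mathcal D(\rho,\eta)$, and let $\varepsilon\in(0,1]$ and $\delta\in(0,1/2)$. The estimator (2) satisfies (1) with probability at least $1-\delta$ in each of the following cases.*

*(i) $\Pi_1=\Pi_2$ is a CountSketch, $\varepsilon\le p^{-1/2}$, and $m\ge Cm_\dagger/\delta$.*

*(ii) $\Pi_1$ and $\Pi_2$ are independent CountSketches, $\varepsilon\le p^{-1/2}$, and $m\ge C(q^2+m_*)/\delta$.*

*(iii) $\Pi_1$ and $\Pi_2$ are independent Gaussian sketches, and $m\ge Cm_*/\delta$.*

No condition is placed on leverage or on the residuals. In part (i), $q^2$ is not multiplied by any power of $1/\rho$ or $1/\varepsilon$. The sketches in part (ii) are formed in one pass, with two additions for each nonzero data entry.

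## 5 Lower Bounds on the Sketch Size

**Assumption 2.** $q\ge2p$, and $\rho,\varepsilon\le c_0$ for a sufficiently small universal constant $c_0$.

We begin with linear maps that may mix observations and variables in any way.

**Theorem 3.** *Let Assumption 2 hold and $n\ge Cm_*$. If a procedure with $L:\mathbb R^{n\times(1+p+q)}\to\mathbb R^k$ is $\varepsilon$-accurate, then $k\ge cqm_*$. In particular, a sketch $\Pi(y,X,Z)$ needs at least $cm_*$ rows.*

Theorem 2(iii) is therefore optimal in all of $p,q,\varepsilon,\rho,\eta$. Under the conditions of Theorem 2(ii), two CountSketches are optimal whenever $m_*\ge q^2$.

The proof uses the invariance of $\hat\beta$ under $Z\mapsto ZA$. We mix the instruments at random and put them on widely separated scales, after which any $k$ measurements reveal at most $k/j$ linear forms in the $j$-th instrument. This step is modelled on generic initial ideals (Eisenbud, 1995, Section 15.9). What remains is a Gaussian errors-in-variables problem, where the threshold $\sqrt q$ has the same origin as in Mikusheva and Sun (2022). Gaussian inputs are a standard tool against general linear sketches (Li et al., 2014).

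The next result covers CountSketch, Bernoulli sampling and sampling without replacement, with arbitrary weights and hash functions.

**Theorem 4.** *Let Assumption 2 hold, $\varepsilon\le c_0p^{-1/2}$ and $n\ge Cm_\dagger$. Suppose that an $\varepsilon$-accurate procedure uses $\Pi(y,X,Z)$, where the random $m\times n$ matrix $\Pi$ has at most one nonzero entry per column.*

*(i) If $\eta\ge\rho$, then $m\ge cm_\dagger$.*

*(ii) If $p=1$, then $m\ge c(q^2+q/\rho^2)$, however small $\eta$ is.*

By part (i), the estimator of Lee and Ng (2020) is minimax optimal up to constants among procedures of this kind. By part (ii), the gap between $q$ and $\sqrt q$ is not caused by misspecification. A $q^2$ lower bound is known for subspace embeddings (Nelson and Nguyễn, 2013; Li and Liu, 2022). Here it applies to every estimator, and the term involving $q/\rho^2$ has a different cause.

To see that cause, let about $1/\rho^2$ observations have $(X_i,y_i)=\rho(1,\pm1)$, half with each sign, and let all others be zero. Take the instruments to be $q$ indicators of single observations, exactly one of which selects a nonzero observation. The sign of that observation is $\hat\beta$. About $q/(m\rho^2)$ of the other instruments share a bucket with a nonzero observation by accident, and in one sketch they look just like the relevant instrument. An independent second sketch is unlikely to repeat the same accidents.

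Finally, a denser matrix does not help if both stages use it.

**Theorem 5.** *Let Assumption 2 hold, $p=1$ and $n\ge Cm_\dagger$. Let $\Pi$ be any data-oblivious random $m\times n$ matrix. If (2) with $\Pi_1=\Pi_2=\Pi$ is $\varepsilon$-accurate, then $m\ge cq/(\varepsilon\rho^2)$.*

In contrast with OLS, solving the original problem on the sketch is thus suboptimal for every choice of $\Pi$, by a factor as large as $\sqrt q$.

## 6 The Choice of $m$

With one regressor, $F:=n\rho^2/q$ is essentially the first-stage $F$ statistic. Substituting into Theorems 2, 3 and 4(ii) gives the following.

**Corollary 1.** *Let Assumption 2 hold with $p=1$, $\varepsilon$ fixed and $\eta\le\rho\le q^{-3/4}$. Let $F$ exceed a constant depending only on $\varepsilon$. The largest compression ratio $n/m$ compatible with $\varepsilon$-accuracy is of order $F$ for matrices with one nonzero entry per column. It is of order $F\sqrt q$ for arbitrary matrices, and two CountSketches attain this order.*

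The corollary suggests comparing $n/m$ with $F$ before using a single sketch. As an informal illustration, consider the application of Lee and Ng (2020, Section 8) to the data of Angrist and Krueger (1991). The first-stage $F$ statistic is in single digits, and the three ratios $n/m$ are about 15, 7 and 4. The fixed-$q$ normal approximation predicts standard deviations of $0.059$, $0.040$ and $0.030$. The reported values are $0.030$, $0.027$ and $0.024$, and the reported means are close to the OLS estimate of $0.080$. This is the pattern expected when many weak instruments pull 2SLS toward OLS, although worst-case bounds cannot establish that for a particular data set.

## 7 Extensions and Future Research

We have determined the sketch size that 2SLS requires, both for unrestricted linear sketches and for matrices with one nonzero entry per column. We have not determined whether two CountSketches need the additive $q^2$. For one nonzero entry per column, the exact rate is also left open when $\eta<\rho$ and $\varepsilon\to0$, and when $\varepsilon$ is large relative to $p^{-1/2}$.

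The hard instances use observations of high leverage in Theorem 4 and ill-conditioned instruments in Theorem 3. Better rates may be possible if these are excluded. The lower bounds do not cover nonlinear summaries such as the exact cross-product matrix, whose direct computation takes order $nq^2$ operations and needs all variables in one place. A distribution theory for (2) with growing $q$ would be a natural next step.

## A Proofs

We use the following bound (Davidson and Szarek, 2001, Theorem II.13). For an $a\times b$ standard Gaussian matrix $G$ and $t\ge0$, each of
$$\|G\|_2\le\sqrt a+\sqrt b+t,\qquad \sigma_{\min}(G)\ge\sqrt a-\sqrt b-t\quad(a\ge b) \tag{4}$$
holds with probability at least $1-e^{-t^2/2}$.

### A.1 Proof of Theorem 1

Neither $X\tilde\beta$ nor $X\hat\beta$ changes when $X$ and $Z$ are multiplied on the right by invertible matrices. In this subsection and the next, we therefore take $X=U_X$ and $Z=U_Z$.

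Let $S=(\Gamma^T\Gamma)^{1/2}$, so that $\Gamma=HS$ and $\|S^{-1}\|_2\le1/\rho$. The normal equations for $\hat\beta$ give $H^Tg=0$. Put $K=\tilde\pi S^{-1}=H+NS^{-1}$. Then (2) is equivalent to
$$K^T(\Gamma+D)(\tilde\beta-\hat\beta)=K^T(g+d)=H^Td+S^{-1}N^T(g+d).$$
Moreover,
$$K^T(\Gamma+D)=\big(I+S^{-1}N^TH+H^TDS^{-1}+S^{-1}N^TDS^{-1}\big)S .$$
By (3), this matrix has an inverse of norm at most $2/\rho$. The bound follows. ∎

### A.2 Proof of Theorem 2

Put $\mu=\delta m$. Let $\kappa=q$ in part (i) and $\kappa=\sqrt q$ otherwise. The conditions on $m$ make
$$\zeta:=\sqrt{\frac p\mu}\,\frac{\rho+\eta}{\rho^2}+\frac{\kappa\sqrt p}{\mu\rho^2}$$
at most $c\varepsilon$, where $c$ is as small as we wish once $C$ is large.

*Parts (i) and (ii).* For a CountSketch and fixed vectors $u,v$,
$$\mathbb E(u^TE_sv)^2=\frac1m\sum_{i\ne j}(u_i^2v_j^2+u_iv_iu_jv_j)\le\frac{2\|u\|^2\|v\|^2}{m}.$$
By Markov's inequality, for fixed matrices $A$ and $B$, with probability at least $1-\delta/20$,
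$$\|A^TE_sB\|_F\lesssim\|A\|_F\|B\|_F/\sqrt\mu. \tag{5}$$
We use (5) fewer than twenty times.

Let $V=X-Z\Gamma$ and $\Delta=Z^TE_1Z$. Then $Z^TV=0$, $\|V\|_2\le1$ and $(I+\Delta)N=Z^TE_1V$. Since $\mu\ge Cq^2$, (5) gives $\|\Delta\|_2\le1/2$. Hence $\Pi_1Z$ has rank $q$ and $\|N\|_F\lesssim\sqrt{pq/\mu}$. For $J=H$ and for $J=g$,
$$\|J^TN\|_F\le\|J^TZ^TE_1V\|_F+\|\Delta J\|_F\|N\|_F\lesssim\|J\|_F\Big(\sqrt{\frac p\mu}+\frac{q\sqrt p}{\mu}\Big)\lesssim\|J\|_F\sqrt{\frac p\mu}.$$
Also $\|H^TD\|_F\lesssim p/\sqrt\mu$ and $\|H^Td\|\lesssim\sqrt{p/\mu}\,\|\hat e\|$. We claim that
$$\|N^TD\|_F\lesssim p\kappa/\mu,\qquad\|N^Td\|\lesssim\kappa\sqrt p\,\|\hat e\|/\mu .$$
In part (i), this follows from $\|D\|_F\lesssim\sqrt{pq/\mu}$ and $\|d\|\lesssim\sqrt{q/\mu}\,\|\hat e\|$. In part (ii), condition on $\Pi_1$ and apply (5) to $E_2$ with $A=ZN$.

The left side of (3) is therefore at most $C\sqrt p\,\zeta\le1/2$. Since $\|g\|\le\eta\|\hat e\|$, Theorem 1 bounds the error by $C\zeta\|\hat e\|\le\varepsilon\|\hat e\|$.

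*Part (iii).* Use (4) with $t=C\delta^{-1/2}$. First, $\Pi_1Z$ has rank $q$ and $\|(\Pi_1Z)^+\|_2\le2$. Next, $N=(\Pi_1Z)^+\Pi_1V$, and $\Pi_1V$ is independent of $\Pi_1Z$ because $Z^TV=0$. Conditioning on $\Pi_1Z$ gives $\|J^TN\|_2\lesssim\|J\|_2\sqrt{(j+p)/\mu}$ for any fixed $J$ with $j$ columns. We take $J=I_q$, $H$ and $g$.

Given $\Pi_1$, the columns of $ZH$, $ZN$, $X$ and $\hat e$ span at most $3p+1$ dimensions. By (4), $\|A^TE_2B\|_2\lesssim\|A\|_2\|B\|_2\sqrt{p/\mu}$ for all $A,B$ with columns in that span. The left side of (3) is now at most $C\zeta$, and the error is at most $C\zeta\|\hat e\|$. ∎

### A.3 Proof of Theorem 3

**Lemma 1.** *Let $L:\mathbb R^{\bar n\times\bar q}\to\mathbb R^k$ be linear. For almost every $R\in\mathbb R^{\bar q\times\bar q}$, there are matrices $\Psi_j$ with at most $k/j$ orthonormal rows, and matrices $B_{jl}$, with the following property. For all $W=(w_1,\dots,w_{\bar q})$, $L(WR)$ is a fixed linear function of the vectors*
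$$\Psi_jw_j+\sum_{l>j}B_{jl}w_l,\qquad j\in[\bar q].$$

*Proof.* Let $R_j$ be the $j$-th row of $R$ and $L_jw=L(wR_j)$, so that $L(WR)=\sum_jL_jw_j$. For $S\subset[\bar q]$, the dimension of $\sum_{j\in S}\operatorname{range}(L_j)$ is the rank of a matrix whose entries are linear in $R$. For almost every $R$ it equals its maximum over $R$, and by symmetry this maximum is a function $f(|S|)$ of $|S|$ alone.

The dimension of a sum of subspaces is submodular in $S$. Hence the increments $k_j=f(j)-f(j-1)$ are nonincreasing. They sum to at most $k$, so $k_j\le k/j$.

Let $\mathcal V_j=\sum_{l\le j}\operatorname{range}(L_l)$, and let $O_j$ be an orthonormal basis of $\mathcal V_j\cap\mathcal V_{j-1}^\perp$. The vector $L(WR)$ is determined by its coordinates $O_j^TL(WR)=\sum_{l\ge j}O_j^TL_lw_l$. The matrix $O_j^TL_j$ has full row rank $k_j$, and left multiplication by an invertible matrix makes its rows orthonormal. ∎

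We now describe the random instruments. Let $b$ be uniform on a maximal $1/8$-separated subset of the unit ball in $\mathbb R^p$. A volume comparison shows that this set has at least $8^p$ points. Let $\Theta=(\theta_1,\dots,\theta_{\bar q})$ be a $(p+1)\times\bar q$ matrix whose law depends on $b$, with $\theta_j=0$ for $j\le\bar q-r$. Independently, let $Q$ be a uniformly distributed $\bar n\times(p+1)$ matrix with orthonormal columns, and let $\Xi,\Xi'$ be standard Gaussian. For $\omega>0$, put
$$W=Q\Theta+\bar n^{-1/2}(I-QQ^T)\Xi+\omega\,\Xi' . \tag{6}$$
Let $L$ be an independent random linear map into $\mathbb R^k$. Observing $L$ includes observing any randomness used to draw it.

**Lemma 2.** *Suppose that $b$ can be recovered from $(Q,L,L(WA))$ with probability at least $0.8$, for every random invertible $A$ that is independent of the variables above.*

*(i) Then $k\ge(\bar q-r+1)^2$.*

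*(ii) Let $m\ge\max\{\bar q,\,p+1,\,k/(\bar q-r+1)\}$ and $\bar n\ge400m$. Let $\mathbb P_b$ be the law given $b$ of $(Y_j)_{j>\bar q-r}$, where $Y_j$ is $\theta_j$ plus independent $N(0,I/(400m))$ noise. Then the Kullback–Leibler divergences satisfy $\max_{b,b'}\mathrm{KL}(\mathbb P_b\|\mathbb P_{b'})\ge p/2$.*

*Proof.* Take $A=T\operatorname{diag}(t,t^2,\dots,t^{\bar q})R$, with $R$ standard Gaussian and $T$ an independent invertible matrix chosen below. Let $w_j'$ be the columns of $WT$. By Lemma 1, $b$ can be recovered with probability $0.8$ from $(Q,L,R)$ and the vectors
$$\Psi_jw'_j+\sum_{l>j}t^{\,l-j}B_{jl}w'_l .$$
Given $(b,\Theta,Q,L,R,T)$, these vectors are jointly Gaussian. As $t\to0$, their mean and covariance converge to those of $(\Psi_jw_j')_j$. The limiting covariance is nonsingular because $\omega>0$, so the conditional laws converge in total variation. By dominated convergence, so do the joint laws. Hence $b$ can be recovered with probability at least $0.8$ from
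$$Q,\ L,\ R,\ \Psi_1w_1',\dots,\Psi_{\bar q}w'_{\bar q}. \tag{7}$$

(i) Suppose that $k<(\bar q-r+1)^2$. Then $\Psi_j$ has at most $\bar q-r$ rows for each $j>\bar q-r$. Let $J$ consist of the first $\bar q-r$ columns of $W$. Choose $T$ to leave these columns unchanged and to give $w_j'=w_j+\lambda JG_j$ for the others, with independent standard Gaussian vectors $G_j$.

For $j>\bar q-r$, the matrix $\Psi_jJ$ has full row rank almost surely. As $\lambda\to\infty$, replacing $\Psi_jw_j'$ by $\lambda\Psi_jJG_j$ therefore changes the joint law by a vanishing amount in total variation. After this replacement, (7) is independent of $b$. The probability of recovery is then at most $1/8$, a contradiction.

(ii) Take $T=I$, and write $Q=G(G^TG)^{-1/2}$ with $G$ standard Gaussian. Apply (4), with deviation $5\sqrt m$, to $G$ and to each $\Psi_jG$. With probability at least $0.99$,
$$\|\Psi_jQ\|_2^2\le196m/\bar n\le1/2\quad\text{for all }j>\bar q-r .$$
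On this event, given $(\Theta,Q,L,R)$, the vector $\Psi_jw_j$ is Gaussian with mean $\Psi_jQ\theta_j$ and covariance at least $I/(2\bar n)$. The vector $\Psi_jQY_j$ has the same mean and covariance at most $I/(2\bar n)$. We can therefore simulate the former from the latter by adding Gaussian noise. The rest of (7) can be simulated without knowing $b$.

It follows that $b$ can be recovered from $(Y_j)$ with probability at least $0.79$. Fano's inequality gives $0.79\,p\log8\le\max_{b,b'}\mathrm{KL}(\mathbb P_b\|\mathbb P_{b'})+\log2$, which proves the claim. ∎

*Proof of Theorem 3.* Put $\beta_b=50\varepsilon b$. We give two constructions in which $(y,X)$ is a function of $Q$, $\sigma_{\min}(X)\ge1$, and $Z$ is a fixed affine function of $WA$. In each, when $\omega=0$, the following holds with probability at least $0.96$:
$$\hat\rho>\rho,\qquad\|P_Z\hat e\|<\eta\|\hat e\|,\qquad\|\hat e\|<2,\qquad\|\hat\beta-\beta_b\|<\varepsilon. \tag{8}$$
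This event does not depend on $A$. At $\omega=0$, $W$ has full column rank almost surely. By continuity, (8) has probability at least $0.95$ for some $\omega>0$, which we fix.

Under (8) and (1), $\|\tilde\beta-\beta_b\|<3\varepsilon$, while distinct values of $\beta_b$ are at least $6.25\varepsilon$ apart. An $\varepsilon$-accurate procedure thus recovers $b$ with probability at least $0.95\times0.9$. Its sketch is a known function of $Q$ plus a linear function of $WA$, so Lemma 2 applies.

*First construction.* Take $\bar n=n$, $\bar q=q$, $r=\lceil3q/4\rceil$, $(X,y)=Q$ and $Z=WA$. Let $M_b$ be the projection in $\mathbb R^{p+1}$ onto the orthogonal complement of $(-\beta_b^T,1)^T$. Draw the last $r$ columns of $\Theta$ independently from $N(0,C_1^2\rho^2M_b/r)$.

At $\omega=0$ we have $W^TQ=\Theta^T$, so $W^T(y-X\beta_b)=0$. Provided that $\hat\rho>0$, this gives $\hat\beta=\beta_b$, $P_Z\hat e=0$ and $\|\hat e\|^2=1+\|\beta_b\|^2\le2$.

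Since $r\ge3p/2$, the $p$ nonzero singular values of $\Theta$ lie in $[cC_1\rho,CC_1\rho]$ with probability $0.99$. This follows from (4) for large $r$, and from almost sure full rank in the finitely many remaining cases. Also $\|\Xi\|_2\le2\sqrt n$ with probability $0.99$, and then $\|W\|_2\le3$ if $c_0$ is small relative to $1/C_1$. For a unit vector $u\in\mathbb R^p$ and $\bar u=(u^T,0)^T$, we have $\|M_b\bar u\|^2\ge1/2$. Therefore
$$\|P_ZXu\|\ge\frac{\|\Theta^T\bar u\|}{\|W\|_2}\ge\frac{cC_1\rho}{3\sqrt2}>\rho$$
for a suitable universal $C_1$. This proves (8).

Lemma 2(i) gives $k\ge q^2/16$. Set $m=16k/q\ge q$. It remains to show that $m\gtrsim m_*$. We may assume that $n-p\ge400m$, since otherwise $m\gtrsim n\ge m_*$.

Under $\mathbb P_b$, the vectors $\sqrt{400m}\,Y_j$ are i.i.d. $N(0,I+sM_b)$, with $s=400C_1^2m\rho^2/r$. Using $(I+sM_{b'})^{-1}=I-\frac s{1+s}M_{b'}$,
$$\mathrm{KL}(\mathbb P_b\|\mathbb P_{b'})=\frac{rs^2}{2(1+s)}\big(p-\operatorname{tr}M_bM_{b'}\big).$$
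The last factor is the squared sine of the angle between $(-\beta_b^T,1)$ and $(-\beta_{b'}^T,1)$. It is at most $\|\beta_b-\beta_{b'}\|^2\le10^4\varepsilon^2$. Lemma 2(ii) now gives $p\lesssim\varepsilon^2\min\{m\rho^2,\,m^2\rho^4/q\}$, that is,
$$m\gtrsim\frac p{\varepsilon^2\rho^2}+\frac{\sqrt{pq}}{\varepsilon\rho^2}.$$
This completes the proof when $\eta\le\rho$.

*Second construction.* Let $\eta>\rho$. Take $\bar n=n-p$, $\bar q=q-p$ and $r=1$. Write $Q=(Q_1,Q_2)$, where $Q_2$ is the last column, and set
$$X=\begin{pmatrix}2\rho I_p\\Q_1\end{pmatrix},\quad y=\begin{pmatrix}0\\Q_2\end{pmatrix},\quad Z=\begin{pmatrix}I_p&0\\0&WA\end{pmatrix},\quad\theta_{\bar q}=\begin{pmatrix}v\\\eta/10\end{pmatrix},\quad v=\frac{2000\,\varepsilon\rho^2}{\eta}\,b .$$
At $\omega=0$, the first $\bar q-1$ columns of $W$ are orthogonal to $Q$. Hence $Q^TP_WQ=\theta_{\bar q}\theta_{\bar q}^T/\tau$, where $\tau=\|\theta_{\bar q}\|^2+\chi$ and $\bar n\chi$ is chi-square with $n-p-q$ degrees of freedom. It follows that $X^TP_ZX=4\rho^2I+vv^T/\tau$ and $X^TP_Zy=\eta v/(10\tau)$, so
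$$\hat\beta=\frac{\beta_b}{\tau+\|v\|^2/(4\rho^2)} .$$
Since $n\ge Cq$, $|\chi-1|\le0.005$ with probability $0.99$. As $\|v\|\le2000\varepsilon\rho$, the denominator then lies in $(0.99,1.02)$, and $\|\hat\beta-\beta_b\|<\varepsilon$. Furthermore,
$$\hat\rho^2\ge\frac{4\rho^2}{1+4\rho^2},\qquad\|\hat e\|^2=1+(1+4\rho^2)\|\hat\beta\|^2,\qquad\|P_Z\hat e\|\le\|P_Zy\|=\frac{\eta}{10\sqrt\tau}.$$
This proves (8). With the same $m$ as before, $\mathrm{KL}(\mathbb P_b\|\mathbb P_{b'})\lesssim m\varepsilon^2\rho^4/\eta^2$. Lemma 2(ii) gives $m\gtrsim p\eta^2/(\varepsilon^2\rho^4)$, and hence $m\gtrsim m_*$.

The last assertion of the theorem holds because each sketched row contains $1+p+q\le2q$ numbers. ∎

### A.4 Proof of Theorem 4

If column $i$ of $\Pi$ is nonzero, write it as $\sigma_i\iota_{h(i)}$. Otherwise put $h(i)=0$. Given $\Pi$, let $\nu$ be the law of $h(i)$ on $\{0,\dots,m\}$ when $i$ is uniform on $[n]$. Let $s$ be an independent uniform sign.

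**Lemma 3.** *Under the conditions of Theorem 4, $m\gtrsim q^2$ for every $\eta$.*

*Proof.* Let $r=q-p$. Draw indices $a_+,a_-,i_1,\dots,i_r$ and $p-1$ further indices independently and uniformly from $[n]$. They are distinct with probability $0.99$, since $n\ge Cq^2$. Draw $\gamma_1,\dots,\gamma_r$ independently and uniformly from $(0,1/(2q))$. Put $u=\iota_{a_+}-\iota_{a_-}$ and
$$x=\iota_{a_+}+\iota_{a_-},\qquad y=u-2\sum_l\gamma_l\iota_{i_l},\qquad J_l=\iota_{i_l}+\gamma_lu .$$
The regressors are $x$ and the indicators of the $p-1$ further indices. The instruments are those indicators, the columns of $J=(J_1,\dots,J_r)$, and $\iota_{a_s}+\lambda JG$, where $G$ is a standard Gaussian vector.

If the indices are distinct, then $J^Tx=J^Ty=0$ and $Z^T(y-sx)=0$. Hence $X\hat\beta=sx$, $P_Z\hat e=0$, $\|\hat e\|^2\le5$ and $\hat\rho^2\ge1/2$. The procedure therefore recovers $s$ with probability at least $0.89$, for every $\lambda$.

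Suppose that $h(i_l)=h(i_{l'})$ for some $l\ne l'$. If this common value is zero, then $\Pi J_l=\gamma_l\Pi u$. Otherwise,
$$\Pi J_l/\sigma_{i_l}-\Pi J_{l'}/\sigma_{i_{l'}}=(\gamma_l/\sigma_{i_l}-\gamma_{l'}/\sigma_{i_{l'}})\,\Pi u .$$
In both cases, almost surely $\Pi u=\Pi Jv$ for some vector $v$. Changing $s$ then has the same effect on the sketch as shifting $G$ by $\pm v/\lambda$. As $\lambda\to\infty$, the conditional probability of recovering $s$ tends to $1/2$.

The probability that $h(i_1),\dots,h(i_r)$ are distinct must thus be at least $0.78$. By Maclaurin's inequality, it is largest when $\nu$ is uniform, and it is then at most $\exp\{-r(r-1)/(2m+2)\}$. Since $r\ge q/2$ and $m\ge1$, the lemma follows. ∎

**Lemma 4.** *Choose disjoint ordered sets $I_0,I_+,I_-\subset[n]$ of given sizes uniformly at random, with $|I_\pm|=K$. Draw $i_1,\dots,i_r$ independently and uniformly from $[n]$. Replace one of them, chosen uniformly, by a uniform element of $I_s$. If $s$ can be recovered with probability $0.89$ from $\Pi$, the three sets and $(h(i_l))_{l\le r}$, then $m\ge rK/2$.*

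*Proof.* Condition on $\Pi$ and the sets. Let $\nu_s$ be the law of $h(i)$ for $i$ uniform on $I_s$. Given $s$, the law $\mathbb P_s$ of $(h(i_l))_l$ has density $r^{-1}\sum_l\nu_s(h_l)/\nu(h_l)$ with respect to $\nu^{\otimes r}$. Under $\nu^{\otimes r}$, the summands are independent with mean one. Hence
$$\chi^2(\mathbb P_s\|\nu^{\otimes r})=\frac1r\sum_{a:\,\nu(a)>0}\frac{(\nu_s(a)-\nu(a))^2}{\nu(a)} .$$
Now average over the sets. The proportion $\nu_s(a)$ has mean $\nu(a)$ and variance at most $\nu(a)(1-\nu(a))/K$, so the expected divergence is at most $m/(rK)$. Total variation is at most $\frac12\sqrt{\chi^2}$. The expected distance between $\mathbb P_+$ and $\mathbb P_-$ is therefore at most $\sqrt{m/(rK)}$. Recovery with probability $0.89$ requires this to be at least $0.78$. ∎

*Proof of Theorem 4.* (i) Use the sampling scheme of Lemma 4 with
$$|I_0|=p,\qquad r=q-p,\qquad K=pK_0,\qquad K_0=\Big\lfloor\frac1{40\,\varepsilon\sqrt p\,\rho^2}\Big\rfloor .$$
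Put $t=(2K_0)^{-1/2}$, so that $20\varepsilon\sqrt p\,\rho^2\le t^2\le\rho^2$. Assign the observations as follows.

- The $j$-th observation of $I_0$ has $X_i=2\rho\,\iota_j$ and $y_i=0$.
- For each $j\in[p]$, $K_0$ observations of $I_\pm$ have $X_i=t\iota_j$ and $y_i=\pm t/\sqrt p$.
- All other observations have $X_i=0$ and $y_i=0$.

Then $X^TX=(1+4\rho^2)I$, $X^Ty=0$ and $\|y\|=1$. The instruments are the indicators of the elements of $I_0$ and the vectors $\alpha_l\iota_{i_l}$, $l\in[r]$. Here $\alpha_l=\pm e^{\lambda G_l}$, with independent uniform signs and independent standard normal $G_l$.

The $r-1$ indices that were not replaced are distinct and avoid the three sets, except with probability at most $r(r+p+2K)/n\le m_\dagger/n\le0.01$. Suppose that they do, and that the planted observation has $X_i=t\iota_j$. Then
$$X^TP_ZX=4\rho^2I+t^2\iota_j\iota_j^T,\qquad\hat\beta=\frac{s\,t^2}{\sqrt p\,(4\rho^2+t^2)}\,\iota_j .$$
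It follows that $4\varepsilon\le\|\hat\beta\|\le1/5$, $1\le\|\hat e\|\le1.1$ and $\hat\rho\ge\rho$. Also $\|P_Z\hat e\|\le\|P_Zy\|\le t\le\eta$, so the data lie in $\mathcal D(\rho,\eta)$. Under (1), the coordinate of $\tilde\beta$ that is largest in absolute value has sign $s$. The procedure thus recovers $s$ with probability at least $0.89$, for every $\lambda$.

The sketch of $\alpha_l\iota_{i_l}$ is zero if $h(i_l)=0$, and it is $\alpha_l\sigma_{i_l}\iota_{h(i_l)}$ otherwise. For each $\sigma\ne0$, the total variation distance between the laws of $\sigma\alpha_l$ and $\alpha_l$ vanishes as $\lambda\to\infty$. By dominated convergence, the whole sketch can be simulated with vanishing error from the information in Lemma 4. Hence $m\ge rK/2\gtrsim q\sqrt p/(\varepsilon\rho^2)$. Lemma 3 and Theorem 3 supply the other two terms of $m_\dagger$.

(ii) Repeat the construction with $p=1$, $I_0=\emptyset$, $r=q$ and $K=K_0=\lfloor1/(2\rho^2)\rfloor$. The exceptional probability is again at most $m_\dagger/n$. Now $\|X\|=1$, $\hat\rho=t\ge\rho$, $\hat\beta=s$, $P_Z\hat e=0$ and $\|\hat e\|=\sqrt2$. Lemma 4 gives $m\gtrsim q/\rho^2$, and Lemma 3 completes the proof. ∎

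### A.5 Proof of Theorem 5

We may assume that $m/n$ is below a small constant, since otherwise $m\gtrsim n\ge m_\dagger$. Let $Z$ and $\xi\in\mathbb R^n$ be independent and standard Gaussian, and let $z_1$ be the first column of $Z$. Set
$$y=\xi-P_Z\xi,\qquad X=2\rho z_1+y .$$
Then $\hat\beta=0$, $P_Z\hat e=0$ and $\|\hat e\|\le\|X\|$, so (1) requires $|\tilde\beta|\le\varepsilon$. With probability $0.99$ we have $\|y\|^2\le2\|z_1\|^2$, which implies $\hat\rho\ge\rho$.

Condition on $\Pi$. If its rank is below $q$, the estimator fails. Otherwise, we can rotate and rescale $\Pi$ and drop zero rows without changing $\tilde\beta$. We may thus take $\Pi=\Lambda^{1/2}O$, where $O$ has between $q$ and $m$ orthonormal rows and $\Lambda=\operatorname{diag}(\lambda_k)$ has trace one. Put $\tilde P=P_{\Pi Z}$ and
$$a=\tilde P\Pi y=\tilde P\Lambda^{1/2}O\xi-\Pi P_Z\xi,\qquad\text{so that}\qquad\tilde\beta=\frac{(2\rho\Pi z_1+a)^Ta}{\|2\rho\Pi z_1+a\|^2}.$$

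Let $G_k^T$ be the $k$-th row of the standard Gaussian matrix $OZ$. Projecting $\iota_k$ onto the single vector $\Pi ZG_k$ gives
$$\tilde P_{kk}\ge\frac{\lambda_k\|G_k\|^2}{\lambda_k\|G_k\|^2+S_k},\qquad S_k=\sum_{l\ne k}\lambda_l\frac{(G_l^TG_k)^2}{\|G_k\|^2},\qquad\mathbb ES_k\le1 .$$
For each $k$ with $\lambda_k\ge1/(2m)$, it follows that $\tilde P_{kk}\ge cq/m$ with probability $0.995$. These indices carry at least half the trace of $\Lambda$. Markov's inequality, applied to the total weight of those that fail, gives $\operatorname{tr}(\tilde P\Lambda)\gtrsim q/m$ with probability $0.98$.

Given $Z$, $T=\|\tilde P\Lambda^{1/2}O\xi\|^2$ is a nonnegative Gaussian quadratic form with mean $\operatorname{tr}(\tilde P\Lambda)$. Any such form satisfies $\mathbb Ee^{-\theta T}\le(1+2\theta\,\mathbb ET)^{-1/2}$ for $\theta>0$, and hence $\mathbb P(T\le u\,\mathbb ET)\le\sqrt{eu}$. Moreover, $\mathbb E\|\Pi P_Z\xi\|^2=q/n$ and $\mathbb E\|\Pi z_1\|^2=1$. Since $m/n$ is small, the event
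$$\hat\rho\ge\rho,\qquad\|a\|^2\ge cq/m,\qquad\|\Pi z_1\|^2\le100$$
has probability at least $0.9$.

Replacing $z_1$ by $-z_1$ changes neither this event nor $a$. With probability at least $0.45$, the event therefore holds together with $a^T\Pi z_1\ge0$. In that case,
$$\tilde\beta\ge\frac{\|a\|^2}{800\rho^2+2\|a\|^2}\ge\min\Big\{\frac14,\frac{cq}{m\rho^2}\Big\}.$$
Averaging over $\Pi$, we see that $\varepsilon$-accuracy requires the right side to be at most $\varepsilon$. ∎
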